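\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Which convex couplings lead to consensus\\ with directed communication graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-agent systems in which each link contributes the gradient of a convex function of the relative position are studied. The couplings for which consensus survives the passage from undirected to directed graphs are determined. For squares of smooth and strictly convex norms, consensus on every fixed strongly connected graph is shown to be equivalent to the existence of an orthonormal monotone basis. Every such norm on the plane has one, while a generic norm in higher dimensions does not. With the basis, convergence is exponential under arbitrary switching between rooted graphs. Without it, a solution diverges exponentially on some fixed graph, and also under switching between weights that are arbitrarily close to symmetric. A corresponding characterization for switching networks is proved for all scale invariant families of continuous, odd, strictly monotone couplings.
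\end{abstract}

\section{Introduction}

Goebel and Sanfelice \cite{GS} explain many consensus results by one observation. On an undirected graph, the agents follow the steepest descent for a convex function, and switching between finitely many such descents leads to a common minimizer. The shape of the convex function attached to a link plays no role. This paper asks what remains when the graph is directed. The answer is that the shape becomes decisive: consensus on all directed graphs forces the nonlinear coupling to have a complete chain of invariant \emph{linear} subspaces, and this condition is also sufficient. When it fails, the theorem for switching undirected graphs has no margin of robustness to asymmetric weights that is independent of the number of agents.

Available results for nonlinear agents on directed graphs give sufficient conditions, and rely on a set that the agents cannot leave. This is the convex hull in \cite{Moreau}, \cite{LFM}, a box in \cite{MSJ}, and a sublevel set or a ball in \cite{TH}, \cite{Wei}. Of these, \cite{MSJ} is closest to the positive result below, which needs no such set. For linear scalar couplings, any bounded ratio between the two weights of a link is harmless \cite{HT}. For one linear matrix coupling and a fixed graph, the question is settled by the Laplacian spectrum \cite{FM}. With several matrix weights, undirected graphs are well understood \cite{Trinh}, and asymmetric weights are known to be able to cause instability \cite{Tuna}. Obstructions due to directed links have also been found for agents on spheres \cite{ST}. A necessary and sufficient condition on a nonlinear coupling in $\R^m$ appears to be new. The one obtained here resembles simultaneous triangularization, which for switched linear systems with stable modes is only sufficient for stability \cite{LHM}.

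Several ingredients are borrowed. Sufficiency uses limiting equations \cite{Artstein}. Necessity under switching uses a touching ball, as in \cite{Bony}. Necessity for fixed graphs uses finite sets of matrices joined by rank-one segments, familiar from the calculus of variations \cite{Tartar}, and the Euclidean components of a normed space \cite{Rosenthal}. What is needed from these sources is proved below.

\section{Main results}

The Euclidean norm and inner product are denoted by $|z|$ and $z\cdot w$. A \emph{coupling} is a continuous and odd mapping $g:\R^m\to\R^m$ that is strictly monotone:
$$(g(z)-g(w))\cdot(z-w)>0\quad\mbox{for all } z\ne w.$$
In particular, $g(0)=0$ and $g(z)\cdot z>0$ for $z\neq0$. The gradient of any even, differentiable, and strictly convex function is a coupling.

Let $\G$ be a nonempty set of couplings. A \emph{network over $\G$} is a system
\begin{equation}\label{net}
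\dot x_i=\sum_{j=1}^k\sum_{q=1}^p a_{ij}^q(t)\,g_q(x_j-x_i),\qquad i=1,\dots,k,
\end{equation}
where $g_1,\dots,g_p\in\G$ and the weights $a^q_{ij}:[0,\infty)\to[0,\infty)$ are bounded and measurable. Put $a_{ij}=\sum_q a^q_{ij}$, and say that $i$ \emph{listens} to $j$ if $a_{ij}>0$. The network is
\begin{itemize}
\item \emph{rooted} if there is $\delta>0$ such that, for almost every $t$, some agent can be reached from every agent by steps $i\to j$ with $a_{ij}(t)\ge\delta$;
\item \emph{fixed} if the weights are constant, and \emph{switching} if they take finitely many values and jump finitely often in each bounded interval;
\item \emph{all-to-all} if $a_{ij}(t)>0$ for all $i\ne j$ and all $t$;
\item \emph{$\varepsilon$-symmetric} if $a^q_{ij}(t)\le(1+\varepsilon)a^q_{ji}(t)$ for all $i,j,q,t$.
\end{itemize}
Solutions are locally absolutely continuous, and are \emph{complete} if defined on $[0,\infty)$. The disagreement is $D(x)=\max_{i,j}|x_i-x_j|$, and $CS=\{x\,|\,D(x)=0\}$ is the consensus subspace.

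If $g_q=\nabla\varphi_q$ and the weights are symmetric, then \eqref{net} is the steepest descent for $\frac12\sum_{i,j,q}a^q_{ij}\varphi_q(x_i-x_j)$. For a rooted switching network of this kind, every complete solution converges to a point in $CS$ by \cite[Corollary 4.1]{GS}. The first result removes the symmetry, for the following couplings.

\begin{assumption}\label{norms}
$\G$ consists of the gradients of $\varphi=\frac12\|\cdot\|^2$, where $\|\cdot\|$ ranges over a nonempty set of norms on $\R^m$. Each norm is smooth (differentiable away from $0$) and strictly convex (its unit sphere contains no segment).
\end{assumption}

A basis $e_1,\dots,e_m$ is \emph{monotone} for a norm if deleting trailing coordinates never increases the norm:
$$\Big\|\sum_{j=1}^l z_je_j\Big\|\le\Big\|\sum_{j=1}^m z_je_j\Big\|\quad\mbox{for all } l\le m\mbox{ and all } z_1,\dots,z_m\in\R.$$

\begin{theorem}\label{main}
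Under Assumption \ref{norms}, the following are equivalent:
\begin{itemize}
\item[(a)] some orthonormal basis of $\R^m$ is monotone for all of the norms;
\item[(b)] for every rooted network over $\G$, every maximal solution is complete and converges exponentially to a point in $CS$;
\item[(c)] for every fixed and strongly connected network over $\G$, every complete solution is bounded;
\item[(d)] there is $\varepsilon>0$ such that, for every all-to-all $\varepsilon$-symmetric switching network over $\G$, every complete solution is bounded.
\end{itemize}
If (a) fails, then (c) and (d) fail with $D(x(t))$ growing exponentially, and some fixed and strongly connected network has a periodic solution outside $CS$.
\end{theorem}

For switching networks, neither norms nor gradients are essential.

\begin{assumption}\label{scale}
$\G$ is a nonempty set of couplings that is scale invariant: for all $g\in\G$ and $b>0$, the mapping $z\mapsto g(bz)$ is a positive multiple of a member of $\G$.
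\end{assumption}

This holds if each $g\in\G$ is \emph{homogeneous} of some degree $\alpha>0$, meaning that $g(bz)=b^\alpha g(z)$ for $b>0$. It also holds for the set of all dilates of an arbitrary coupling, which models links with different sensor gains.

A subspace $E$ is \emph{invariant} if $g(E)\subset E$ for all $g\in\G$. The set $\G$ is \emph{triangular} if there are invariant subspaces $E_0\subset E_1\subset\dots\subset E_m$ with $\dim E_l=l$. Hyperplanes below always contain $0$.

\begin{theorem}\label{general}
Under Assumption \ref{scale}, the following are equivalent:
\begin{itemize}
\item[(a)] $\G$ is triangular;
\item[(b)] for every rooted network over $\G$, every bounded complete solution satisfies $D(x(t))\to0$;
\item[(c)] there is $\varepsilon>0$ such that the same holds for every all-to-all $\varepsilon$-symmetric switching network over $\G$.
\end{itemize}
Suppose also that all $g\in\G$ are homogeneous of the same degree $\alpha>0$. If (a) holds, every maximal solution to a rooted network is complete and converges to a point in $CS$, exponentially if $\alpha=1$ and in finite time if $\alpha<1$. If (a) fails, then for every $\varepsilon>0$ some network as in (c) has a complete solution along which $D$ is unbounded, and grows exponentially if $\alpha=1$.
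\end{theorem}

\begin{example}
The gradient of $\|z\|_r^r$, $1<r<\infty$, used in \cite[Example 2.5]{GS}, leaves the coordinate subspaces invariant. So does the gradient of $\|z\|^r$ for any smooth and strictly convex norm that ignores the signs of coordinates. These couplings give consensus on all rooted networks. They keep the agents in a box, as in \cite{MSJ}.
\end{example}

\begin{example}
Let $g=\nabla\|\cdot\|^r$, $r>1$, for any smooth and strictly convex norm on $\R^2$. If $e$ maximizes the norm over the Euclidean unit circle, then $g(e)$ is parallel to $e$, and the line through $e$ is invariant. Thus every such coupling in the plane gives consensus on all rooted networks. In $\R^3$, one Euclidean mirror symmetry of the norm is enough, because the mirror is an invariant plane and contains an invariant line.
\end{example}

\begin{example}\label{bad}
On $\R^3$, consider the $4$-norm in sheared coordinates,
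$$\|z\|=\big(z_1^4+(z_1+z_2)^4+(z_1+z_2+z_3)^4\big)^{1/4}=\|Az\|_4,
\qquad AA^T=\begin{pmatrix}1&1&1\\1&2&2\\1&2&3\end{pmatrix}.$$
Suppose that the plane with normal $A^T\nu$ is invariant, and put $\mu=AA^T\nu$. With $w=Az$, the cubic $\sum_l\mu_lw_l^3$ vanishes where $\nu\cdot w=0$, and so has $\nu\cdot w$ as a factor. A diagonal cubic with three nonzero coefficients is irreducible, and one with fewer has a single real linear factor. Hence $\mu$ has a zero entry and is parallel to $(\nu_1^3,\nu_2^3,\nu_3^3)$. Solving $\nu_l=\mu_l=0$ for $l=1,2,3$ gives, up to scale,
$$\nu=(0,1,-1),\ (2,0,-1),\ (2,-1,0),\qquad \mu=(0,0,-1),\ (1,0,-1),\ (1,0,0),$$
and none of these pairs qualifies. So $\{\nabla\frac12\|\cdot\|^2\}$ is not triangular. Triangularity is equivalent to (a) of Theorem \ref{main} (see Section \ref{final}), so this coupling diverges on some fixed strongly connected graph.

This is the typical case. For $m\ge3$, the norms for which every projection of rank $2,\dots,m-1$ has norm greater than one form an open and dense set, in the topology of uniform convergence on bounded sets \cite{BG}. Such norms have no monotone basis.
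\end{example}

\begin{example}
Let $\G$ consist of mappings $z\mapsto Kz$ with $K$ symmetric and positive definite, so that \eqref{net} is matrix-weighted consensus. Symmetric matrices are simultaneously triangular exactly when they commute. Therefore a set of weight matrices gives consensus on all fixed strongly connected networks if and only if its members commute. Two noncommuting matrices, however close to the identity, suffice to build an unstable network.
\end{example}

\section{Proofs of the main results}

\subsection{Auxiliary convergence result}\label{aux}

Fix $k$, couplings $g_1,\dots,g_p\in\G$, and $\bar a\ge\delta>0$. Call weights on $\R$ \emph{admissible} if they take values in $[0,\bar a]$ and, for all disjoint nonempty sets $I,J$ of agents,
\begin{equation}\label{cut}
\sum_{i\in I,\,j\notin I}a_{ij}(t)+\sum_{i\in J,\,j\notin J}a_{ij}(t)\ge\delta\quad\mbox{for almost all }t.
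\end{equation}
The weights of a rooted network, extended by $\bar a$ to negative times, are admissible for suitable $\bar a$ and $\delta$, since the root lies outside $I$ or outside $J$. An \emph{admissible solution} solves \eqref{net} on some interval, for some admissible weights.

Admissible solutions can be shifted in time and translated by vectors in $CS$. A bound on $D$ bounds their velocity. Consequently, a sequence of them with uniformly bounded $D$ has, after translations, a subsequence that converges locally uniformly while the weights converge weakly$^*$ in $L^\infty$. The integral form of \eqref{net} and the inequality \eqref{cut} pass to the limit, so the limit is an admissible solution.

\begin{lemma}\label{liouville}
If $\G$ is triangular, every admissible solution on $(-\infty,0]$ with bounded $D$ has $D\equiv0$.
\end{lemma}

\begin{proof}
Suppose that all differences $x_i(t)-x_j(t)$ lie in $E_l$. It suffices to show that they lie in $E_{l-1}$. Let $e\in E_l$ be a unit vector orthogonal to $E_{l-1}$. For $z\in E_l$, the point $z'=z-(e\cdot z)e$ is in $E_{l-1}$. Thus $e\cdot g(z')=0$ and
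$$(e\cdot z)(e\cdot g(z))=(z-z')\cdot(g(z)-g(z')).$$
It follows that $e\cdot g(z)$ is positive, zero, or negative together with $e\cdot z$.

Put $y_i=e\cdot x_i$, $\overline y=\max_iy_i$, and $\underline y=\min_iy_i$. At almost every time, the derivative of $\overline y$ equals $\dot y_i$ for \emph{every} $i$ attaining the maximum, and likewise for $\underline y$. Hence $\overline y$ is nonincreasing, $\underline y$ is nondecreasing, and $\overline y-\underline y$ tends to its finite supremum $d$ as $t\to-\infty$.

Suppose $d>0$. A limit of translates of $x(\cdot-n)$ is an admissible solution with differences in $E_l$ and $\overline y-\underline y\equiv d$. For it, $\overline y$ and $\underline y$ are constant. Let $I(t)$ and $J(t)$ be the disjoint sets of agents attaining them. For almost every $t$, each $i\in I(t)$ has $\dot y_i=0$, and so $a_{ij}(t)=0$ for $j\notin I(t)$. The same holds for $J(t)$, contradicting \eqref{cut}. Thus $d=0$.
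\end{proof}

\begin{proposition}\label{suff}
Let $\G$ be triangular. Then every bounded complete solution to a rooted network has $D(x(t))\to0$. If the couplings are homogeneous of degree $\alpha>0$, the convergence statements in Theorem \ref{general} hold.
\end{proposition}

\begin{proof}
If $D(x(t_n))\ge d>0$ with $t_n\to\infty$, a limit of $x(t_n+\cdot)$ contradicts Lemma \ref{liouville}. The same compactness argument gives $\Theta>0$ such that, for admissible solutions,
\begin{equation}\label{half}
D\le1\mbox{ on }[t-\Theta,t]\quad\Longrightarrow\quad D(x(t))\le\tfrac12 .
\end{equation}

In the homogeneous case, $x(R^{1-\alpha}t)/R$ is an admissible solution whenever $x$ is one and $R>0$. There is then a constant $C$ with $D(x(t))\le C D(x(s))$ for $s<t$. Otherwise, stopping at a maximum of $D$ and rescaling gives admissible solutions on intervals $[0,\theta_n]$ with $D\le1$, with $D<1/n$ at time $0$, and with $D=1$ at time $\theta_n$. By \eqref{half}, $\theta_n<\Theta$. Velocities are uniformly bounded, so a limit is an admissible solution that starts in $CS$ and leaves it. Extending it by a constant to negative times contradicts Lemma \ref{liouville}.

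Maximal solutions therefore have bounded velocity and are complete. If $D\le R$ on $[s,\infty)$, then \eqref{half} and rescaling give $D\le R/2$ on $[s+\Theta R^{1-\alpha},\infty)$. In between, the speed is $O(R^\alpha)$, so the distance traveled is $O(R)$. Summing over $R,R/2,R/4,\dots$ gives convergence to a point in $CS$, with the stated rates.
\end{proof}

\subsection{Nearly symmetric switching networks}\label{switching}

In this section, Assumption \ref{scale} holds and no hyperplane is invariant.

A \emph{pursuit field} over $Y\subset\R^m$ is a finite nonempty sum $F(x)=\sum_l\lambda_lg_l(y_l-x)$ with $\lambda_l>0$, $y_l\in Y$, $g_l\in\G$. Since $-F$ is continuous and strictly monotone, solutions to $\dot x=F(x)$ are unique in forward time, are complete, and depend continuously on the initial point and on the $y_l$. If $F(b)=0$, they all converge to $b$.

A point is \emph{constructible} from $Y$ if it is obtained in finitely many steps. Each step takes a pursuit field over the points available so far, and adds either its zero or a point on one of its forward trajectories from an available point. A finite set $Y$ \emph{surrounds} $b$ if, for some $g\in\G$, the origin is interior to the convex hull of $\{g(y-b)\,|\,y\in Y\}$. Then $b$ is constructible in one step. Surrounding is preserved under small changes of $Y$ and $b$.

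\begin{lemma}\label{hull}
If $Y$ surrounds $0$, then every point of $\R^m$ is constructible from $Y$.
\end{lemma}

\begin{proof}
The set $P$ of constructible points contains a neighborhood of $0$. Suppose $P\ne\R^m$, and let $B$ be the largest open ball centered at $0$ and contained in $P$. By compactness, some $\nu$ on the boundary of $B$ is not interior to $P$.

The hyperplane $\nu^\perp$ is not invariant, so by oddness there are $g\in\G$ and $z\in\nu^\perp$ with $\nu\cdot g(z)>0$. Perturb $z$ so that also $\nu\cdot z<0$. For small $\theta>0$, the point $y=\nu+\theta z$ lies in $B$. By scale invariance, $F(x)=g((y-x)/\theta)$ is a pursuit field over $P$. As $F(\nu)=g(z)$, the function $x\cdot F(x)$ has a positive lower bound near $\nu$. From every point close enough to $\nu$, a backward solution to $\dot x=F(x)$ therefore enters $B$. All such points lie in $P$, a contradiction.
\end{proof}

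For $n$ agents, a \emph{move} lets one agent follow, for a positive time, a pursuit field over the positions of the other agents, who stand still. Letting everyone stand still is also a move. A \emph{program} is a finite list of moves, with prescribed weights, couplings, and durations. Write $x\leadsto x'$ if programs take $x$ arbitrarily close to $x'$. The endpoint of a program depends continuously on the initial point, so $\leadsto$ is transitive.

\begin{lemma}\label{programs}
There are $n$, $x^*\in(\R^m)^n$, and a closed ball $K$ of positive radius centered at $x^*$, disjoint from $CS$, such that $x\leadsto x^*$ and $x\leadsto2x^*$ for every $x\in K$.
\end{lemma}

\begin{proof}
Take $g\in\G$. Since $\mu\cdot g(\mu)>0$ for $\mu\neq0$, the range of $g$ lies in no half-space $\{w\,|\,\mu\cdot w\le0\}$. Hence some $Y=\{y_1,\dots,y_r\}$, with $r\ge2$, surrounds $0$. Choose $\rho>0$ such that any $x_1,\dots,x_r$ with $|x_l-y_l|\le\rho$ surround every $b$ with $|b|\le\rho$. Choose $\theta>0$ with $\theta|y_l|\le\rho$ for all $l$. By scale invariance, $\theta Y$ surrounds $0$. By Lemma \ref{hull}, $Y\cup2Y$ can be constructed from $\theta Y$ in some number $n_0$ of steps.

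Let $n=2r+n_0$ and $x^*=(y_1,\dots,y_r,y_1,\dots,y_1)$. Let the radius of $K$ be at most $\rho$ and so small that $K$ misses $CS$. In the sense of $\leadsto$, an agent can be sent to the zero of a pursuit field over the others, and in particular to the position of another agent. Starting from $x\in K$, send agents $r+1,\dots,2r$ to the points of $\theta Y$. Carry out the $n_0$ steps with a fresh agent for each step. Send agents $1,\dots,r$ to the points of $Y$, or of $2Y$. Finally, send all other agents to agent $1$.
\end{proof}

\begin{proposition}\label{near}
For every $\varepsilon>0$, some all-to-all $\varepsilon$-symmetric switching network has a bounded complete solution with $D(x(t))\not\to0$. If the couplings are homogeneous of degree $\alpha>0$, some such network has a complete solution along which $D$ is unbounded, and grows exponentially if $\alpha=1$.
\end{proposition}

\begin{proof}
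For $x\in K$ and $\tau\in\{1,2\}$, choose a program of duration at least $1$ that takes $x$ to the interior of $\tau K$. Consider curves that start near $x$ and satisfy the equations of the program up to a small error in velocity. By forward uniqueness and the Arzel\`a--Ascoli theorem, they stay uniformly close to the exact trajectory. Compactness of $K$ now yields finitely many programs and numbers $\omega,R>0$ with the following property. For each $x\in K$ and each $\tau$, one of the programs keeps every curve from $x$ with velocity error at most $\omega$ in the ball of radius $R$ about $0$, and brings it to $\tau K$.

It remains to imitate these programs with nearly symmetric weights. Replace agent $i$ by a chain of agents $(i,s)$, $s=1,\dots,L$. Put $w_s=(1+\varepsilon)^{s-L}$ and $W=\sum_sw_s$, fix $g_1\in\G$, and superpose three kinds of links.
\begin{itemize}
\item For $s<L$, agent $(i,s)$ listens to $(i,s+1)$ with weight $(1+\varepsilon)\kappa$, and $(i,s+1)$ listens to $(i,s)$ with weight $\kappa$, both through $g_1$.
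\item While a program has $i$ listen to $j$ through $g$ with weight $\lambda$, agents $(i,L)$ and $(j,1)$ listen to each other through $g$ with weight $W\lambda$.
\item Any two agents listen to each other through $g_1$ with weight $\beta>0$.
\end{itemize}
These weights are all-to-all and $\varepsilon$-symmetric. Define
$$X_i=\frac1W\sum_sw_sx_{i,s},\qquad V_i=\sum_sw_s|x_{i,s}-X_i|^2,$$
and consider the region where $|X|\le R+1$ and all $V_i\le v$. Here $0<v\le w_1$, so that $|x_{i,s}-X_i|\le1$.

Links of the first kind do not affect $X$, because $(1+\varepsilon)w_s=w_{s+1}$ and $g_1$ is odd. A link of the second kind adds $\lambda g(x_{j,1}-x_{i,L})$ to $\dot X_i$, and $-w_1$ times that vector to $\dot X_j$. Choose $L$ large, which makes $w_1$ small, and then choose $v$ and $\beta$ small. In the region, $X$ then satisfies the equations of the current program with error at most $\omega$, for every $\kappa$. Moreover, with $d_s=x_{i,s+1}-x_{i,s}$,
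$$\dot V_i\le-2\kappa\sum_{s<L}w_{s+1}\,d_s\cdot g_1(d_s)+C,$$
where $C$ does not depend on $\kappa$. The sum has a positive lower bound when $v/2\le V_i\le v$. Fix $\kappa$ so large that $\dot V_i<0$ there.

A solution starting with $X\in K$ and all $V_i\le v/2$ cannot leave the region during the selected program. It ends with $X\in\tau K$ and all $V_i\le v/2$. Start with $x_{i,s}=x_i^*$ and repeat with $\tau=1$. This defines a switching network and a bounded solution with $D(x)\ge D(X)\ge\min_KD>0$ at the end of each program.

In the homogeneous case, the same weights work at scale $2^l$ if durations are multiplied by $2^{l(1-\alpha)}$, and $\tau=2$ leads from one scale to the next. For $\alpha=1$, the scale doubles in bounded time. Since $|\dot D|$ is at most a constant times $D$, the growth of $D$ is exponential. For other $\alpha$, insert enough programs with $\tau=1$ for each scale to last at least one unit of time.
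\end{proof}

\subsection{Proof of Theorem \ref{general}}\label{reduction}

Proposition \ref{suff} shows that (a) implies (b) and the convergence statements. An all-to-all switching network is rooted, so (b) implies (c).

Suppose that (a) fails. Starting from $\R^m$, pass to an invariant hyperplane of the current subspace for as long as possible. The process stops at an invariant subspace $E$, with $\dim E\ge2$, that has no invariant hyperplane. The restrictions of the couplings to $E$ satisfy Assumption \ref{scale}, and solutions to the restricted system solve \eqref{net}. Proposition \ref{near}, applied in $E$, shows that (c) fails and gives the remaining claims. \qed

\subsection{Fixed networks}\label{fixed}

In this section, Assumption \ref{norms} holds and no hyperplane is invariant. The aim is a solution $x_i(t)=\Re(e^{(\gamma+\ii)t}\xi_i)$ with $\xi_i\in\C^m$. Nonlinear couplings do not preserve such signals in general. However, $g(sz)=sg(z)$ for all real $s$, and so
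\begin{equation}\label{linear}
g\big(\Re(e^{(\gamma+\ii)t}cz)\big)=\Re\big(e^{(\gamma+\ii)t}c\,g(z)\big)\qquad\mbox{for } c\in\C,\ z\in\R^m.
\end{equation}
Links will be placed only where $\xi_j-\xi_i$ has the form $cz$.

Identify $N=N_1+\ii N_2\in\C^m$ with the real $m\times2$ matrix $[N_1\ N_2]$, and $\C$ with $\R^2$. Use the real inner product $\ip NM=N_1\cdot M_1+N_2\cdot M_2$, so that $\ip N{cz}=c\cdot N^Tz$. The nonzero vectors $cz$ form the manifold $\Sigma$ of rank-one matrices. Its tangent space at $c\nu$ is $c(\R^m+\ii\R\nu)$.

For $N\ne0$, let $\mathcal C(N)$ be the convex cone generated by
$$\{c\,g(z)\ |\ g\in\G,\ c\in\C,\ z\in\R^m,\ \ip N{cz}<0\}.$$
These are the velocities available at a boundary point of a domain with outer normal $N$, to an agent that listens to nearby agents inside. Call a pair $(N,M)$ of nonzero vectors \emph{blocking} if $\ip Mw\le0$ for all $w\in\mathcal C(N)$. The blocking pairs with $|N|=|M|=1$ form a compact set $\mathcal B$.

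Blocking pairs will be classified by means of symmetries. The linear maps preserving all of the norms form a compact group $\Gamma$. It preserves an inner product $z\cdot S^{-1}z'$, with $S$ symmetric and positive definite. Let $\mathcal R$ consist of $0$ and of all $\nu\neq0$ for which the reflection
$$r_\nu z=z-2\,\frac{\nu\cdot z}{\nu\cdot S\nu}\,S\nu$$
belongs to $\Gamma$. For such $\nu$ and $z\in\nu^\perp$, the function $s\mapsto\varphi(z+sS\nu)$ is even. Hence
\begin{equation}\label{root}
S\nu\cdot g(z)=0\qquad\mbox{for all }\nu\in\mathcal R,\ z\in\nu^\perp,\ g\in\G.
\end{equation}
A \emph{component} is a maximal subspace of dimension at least $2$ contained in $\mathcal R$. There may be none.

\begin{lemma}\label{components}
Distinct components are orthogonal for the inner product $(\nu,\nu')=\nu\cdot S\nu'$. In particular, there are finitely many. No component contains an eigenvector of $S$.
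\end{lemma}

\begin{proof}
An eigenvector $\nu\in\mathcal R$ of $S$ would make $\nu^\perp$ invariant, by \eqref{root}. For the rest of the proof, metric notions refer to $(\cdot,\cdot)$. The set $\mathcal R$ is a closed cone. For nonzero $u,\nu\in\mathcal R$, the orthogonal reflection $s_u=r_u^T$ satisfies $r_ur_\nu r_u=r_{s_u\nu}$. Thus $s_u$ preserves $\mathcal R$.

Let $H$ be a component, and suppose that $u\in\mathcal R\setminus H$ is not orthogonal to $H$. Let $e$ be a unit normal to $H$ in $U=H+\R u$. Then $e'=s_ue$ is a unit normal in $U$ to $s_uH\subset\mathcal R$, and $e'\ne\pm e$. Reflections generate the orthogonal groups of $H$ and of $s_uH$, so both groups preserve $\mathcal R$. On the unit sphere of $U$, the distance from $w$ to $\mathcal R$ is therefore a function $f$ of $(e,w)$ alone, and also a function of $(e',w)$ alone.

Since $\dim U\ge3$, each level $(e,w)=s\in(-1,1)$ contains a unit vector outside the span of $e$ and $e'$. Near it, $(e,w)$ can be varied on the sphere with $(e',w)$ held fixed. So $f$ is locally constant on $(-1,1)$, and $f\equiv f(0)=0$. Then $U\subset\mathcal R$, contrary to maximality.

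Thus each vector of $\mathcal R$ lies in $H$ or is orthogonal to $H$. A subspace contained in the union of two subspaces lies in one of them, which proves the first claim.
\end{proof}

Let $\mathcal H$ be the union of the complexifications $H+\ii H$ of the components.

\begin{lemma}\label{blocking}
Every blocking pair satisfies $\ip M{\ii N}=0$. If $N\in\mathcal H$, then $M$ is a positive multiple of $SN$. If $N\notin\mathcal H$, then $N\in\Sigma$, $M$ is determined by $N$ up to a positive factor, and $\ii M$ is not tangent to $\Sigma$ at $N$.
\end{lemma}

\begin{proof}
Blocking means that $c\cdot N^Tz<0$ implies $c\cdot M^Tg(z)\le0$. Thus, whenever $N^Tz\ne0$,
\begin{equation}\label{parallel}
M^Tg(z)=\theta\,N^Tz\quad\mbox{for some }\theta=\theta(g,z)\ge0.
\end{equation}
Recall also that only the zero vector is orthogonal to the range of a coupling.

\emph{Rank one.} Multiplying $N$ and $M$ by the same nonzero complex number, assume that $N=\nu$ is real. By \eqref{parallel} and continuity, $M_2\cdot g\equiv0$, so $M=\mu$ is real and $\ip M{\ii N}=0$. By continuity, $\nu\cdot z\le0$ implies $\mu\cdot g(z)\le0$. Taking $z=\mu$ shows that $\nu\cdot\mu>0$. Oddness gives $g(\nu^\perp)\subset\mu^\perp$.

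No nonzero $z\in\nu^\perp$ is orthogonal to $g(\nu^\perp)$, so this set spans $\mu^\perp$. Hence $\mu$ is determined up to a positive factor. If $\nu$ is in a component, \eqref{root} shows that $\mu$ is a positive multiple of $S\nu$. Since $\nu^\perp$ is not invariant, $\mu$ is not parallel to $\nu$, and $\ii\mu$ is not tangent to $\Sigma$ at $\nu$.

\emph{Rank two.} A point $z\in\ker N^T$ can be perturbed so that $N^Tz$ has any prescribed direction. Hence $M^Tg(z)=0$ there, and \eqref{parallel} holds for all $z$. If $Mb=0$ for a nonzero $b\in\R^2$, then \eqref{parallel} gives $M^Tg=0$ on a dense set, and so $M=0$. Thus $M$ has rank two. Let $B=N^TM$. For $a\in\R^2\setminus\{0\}$,
$$0<Ma\cdot g(Ma)=\theta\;a\cdot Ba,$$
so $a\cdot Ba>0$. In particular, every $z$ is uniquely $w+Ma$ with $w\in\ker N^T$.

The gradient of $a\mapsto\varphi(w+Ma)$ is $\theta Ba$. This function is therefore constant along $\dot a=JBa$, where $J$ is the rotation by a right angle. Taking $w=0$ shows that $e^{tJB}$ is bounded for $t\in\R$. So $JB$ has trace zero, and $B$ is symmetric. This says that $\ip M{\ii N}=0$.

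The orbits are now the ellipses on which $a\cdot Ba$ is constant. Hence each $\varphi$ is unchanged by the reflections $a\mapsto a-2b\,(b\cdot Ba)/(b\cdot Bb)$, $b\ne0$, that is, by
$$z\mapsto z-2\,\frac{Nb\cdot z}{Nb\cdot Mb}\,Mb.$$
This reflection belongs to $\Gamma$ and fixes $(Nb)^\perp$, so it equals $r_{Nb}$. It follows that the range of $N$ lies in $\mathcal R$, so $N\in\mathcal H$. It also follows that $Mb$ is parallel to $SNb$ for every $b$. Thus $M$ is a multiple of $SN$, and the factor is positive because $B$ is positive definite.
\end{proof}

The next lemma deforms a ball so that the velocity $\ii\xi$ is available at every boundary point.

\begin{lemma}\label{domain}
There is a smooth $\Phi:\C^m\to\R$, with $\Phi(0)<0$ and $\Omega=\{\Phi\le0\}$ compact, such that whenever $\Phi(\xi)=0$, one has $\nabla\Phi(\xi)\ne0$ and $\ii\xi$ is interior to $\mathcal C(\nabla\Phi(\xi))$.
\end{lemma}

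\begin{proof}
The first step is to find a smooth, compactly supported $\psi$ with
\begin{equation}\label{decrease}
\ip{\nabla\psi(N)}{\ii M}<0\qquad\mbox{for all }(N,M)\in\mathcal B.
\end{equation}

Let $H$ be a component. For Hermitian $Q$, the derivative of $N^*QN$ in the direction $\ii SN$ is $N^*\ii(QS-SQ)N$. Some $Q$ makes this form negative definite on $H+\ii H$. Otherwise, separating the subspace of these forms from the cone of negative definite ones gives a nonzero positive semidefinite $X$, with range in $H+\ii H$, such that $\operatorname{tr}\big(X\,\ii(QS-SQ)\big)=0$ for all $Q$. Then $SX=XS$, and the range of $X$ contains an eigenvector of $S$. Its real or imaginary part contradicts Lemma \ref{components}.

The unit spheres of the spaces $H+\ii H$ are disjoint. Let $\psi_0$ be smooth, compactly supported, and equal near each of them to the corresponding $N^*QN$. By Lemma \ref{blocking}, $\psi_0$ satisfies \eqref{decrease} when $N\in\mathcal H$. The pairs in $\mathcal B$ at which it fails form a compact set $\mathcal B'$.

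Take $(N',M')\in\mathcal B'$. By Lemma \ref{blocking}, there is a smooth function $\ell$ near $N'$ that vanishes on $\Sigma$ and has $\ip{\nabla\ell(N')}{\ii M'}<0$. As $M'$ is determined by $N'$ and $\mathcal B$ is compact, there is a neighborhood $O$ of $N'$, disjoint from $\mathcal H$, such that $\ip{\nabla\ell(N)}{\ii M}<0$ for all $(N,M)\in\mathcal B$ with $N\in O$. Every such $N$ lies in $\Sigma$. Take a smooth $\chi\ge0$ with compact support in $O$ and $\chi(N')>0$. On $\Sigma$ one has $\nabla(\chi\ell)=\chi\nabla\ell$. So $\ip{\nabla(\chi\ell)(N)}{\ii M}$ is nonpositive on $\mathcal B$ and negative near $(N',M')$. Adding to $\psi_0$ a large multiple of a suitable finite sum of such functions gives \eqref{decrease}.

Now let $\Phi(\xi)=\frac12|\xi|^2-\frac12+\eta\psi(\xi)$ with $\eta>0$ small. If $\Phi(\xi)=0$, then $N=\xi+\eta\nabla\psi(\xi)$ is nonzero and $\xi-N/|N|=O(\eta)$, uniformly in $\xi$. Suppose that $\ii\xi$ is not interior to $\mathcal C(N)$. Separation gives a unit vector $M$ such that $(N,M)$ is blocking and $\ip M{\ii\xi}\ge0$. But
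$$\ip M{\ii\xi}=\ip M{\ii N}-\eta\ip M{\ii\nabla\psi(\xi)}=\eta\ip{\nabla\psi(\xi)}{\ii M}.$$
For small $\eta$ this is negative, by \eqref{decrease} and compactness of $\mathcal B$.
\end{proof}

\begin{proposition}\label{spiral}
For every sufficiently small $\gamma\ge0$, some fixed and strongly connected network, with at least two agents, has a solution $x_i(t)=\Re(e^{(\gamma+\ii)t}\xi_i)$ with distinct $\xi_i\in\C^m$.
\end{proposition}

\begin{proof}
For each $\xi\in\Omega$ there are finitely many $c_lz_l\in\Sigma$ and $g_l\in\G$ such that $\ii\xi$ is interior to the cone generated by the $c_lg_l(z_l)$, and such that $\ip{\nabla\Phi(\xi)}{c_lz_l}<0$ if $\Phi(\xi)=0$. For $\Phi(\xi)=0$, this follows from Lemma \ref{domain}. For $\Phi(\xi)<0$, it holds because the vectors $c\,g(z)$ generate $\C^m$ as a cone. Both properties are open, so $c_l$ and $z_l$ can be taken with rational entries and then, by homogeneity, with integer entries.

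For all $\xi'\in\Omega$ near $\xi$ and all small $h>0$ and $\gamma\ge0$, the points $\xi'+hc_lz_l$ lie in $\Omega$ and $(\gamma+\ii)\xi'$ lies in the same cone. By compactness, one $h$ and one range of $\gamma$ work throughout $\Omega$.

Take as agents the points of the finite set $\Omega\cap h(\Z^m+\ii\Z^m)$. For each agent $\xi\ne0$ there are agents $\xi+hc_lz_l$ and numbers $a_l\ge0$ with
$$(\gamma+\ii)\xi=\sum_la_l\,hc_l\,g_l(z_l).$$
Let $\xi$ listen to $\xi+hc_lz_l$ through $g_l$ with weight $a_l$. Let agent $0$ listen to the two agents $\pm(h,0,\dots,0)$ through the same coupling, with weight $1$. By \eqref{linear}, $x_\xi(t)=\Re(e^{(\gamma+\ii)t}\xi)$ is a solution.

Finally, keep only a minimal nonempty set of agents that listen to nobody outside the set. It is strongly connected. It has at least two members, since every agent listens to another one.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{final}

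Let $P$ be the orthogonal projection onto a subspace $E$. If $\nabla\varphi(E)\subset E$, convexity gives
$$\varphi(z)\ge\varphi(Pz)+\nabla\varphi(Pz)\cdot(z-Pz)=\varphi(Pz).$$
Conversely, if $\varphi\circ P\le\varphi$, then each $z\in E$ minimizes $\varphi$ over $z+E^\perp$, and so $\nabla\varphi(z)\in E$. Thus (a) holds if and only if $\G$ is triangular.

Theorem \ref{general}, with $\alpha=1$, shows that (a), (b), and (d) are equivalent, and gives exponential growth when (d) fails. Clearly (b) implies (c).

If (a) fails, pass to the invariant subspace $E$ of Section \ref{reduction}. On $E$, the couplings come from the restricted norms, so Proposition \ref{spiral} applies. Along its solution, $D(x(t))$ is $e^{\gamma t}$ times a periodic function that is not identically zero. This function never vanishes, because $|\dot D|$ is at most a constant times $D$. Taking $\gamma>0$ shows that (c) fails with exponential growth, and $\gamma=0$ gives the periodic solution. \qed

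\section{Extensions}

\subsection{Jointly rooted networks}

Call a network \emph{jointly rooted} if there are $T,\delta>0$ such that, for every $t\ge0$, some agent can be reached from every agent by steps $i\to j$ with $\int_t^{t+T}a_{ij}\ge\delta$.

\begin{proposition}
Let $\G$ be a triangular set of locally Lipschitz couplings. For a jointly rooted network, every bounded complete solution has $D(x(t))\to0$. Suppose that, in addition, each coupling is either homogeneous of degree one, or strongly monotone and globally Lipschitz. Then every maximal solution is complete and converges exponentially to a point in $CS$.
\end{proposition}

\begin{proof}
In Section \ref{aux}, require only that the integral of the left side of \eqref{cut} over each interval of length $2T$ be at least $\delta$. In Lemma \ref{liouville}, only the last step changes. Since $e\cdot g(z)=e\cdot(g(z)-g(z'))$, on bounded sets $|e\cdot g(z)|$ is at most a constant times $|e\cdot z|$. For the limit solution, this gives $\frac d{dt}(\overline y-y_i)\ge-C(\overline y-y_i)$. So $I(t)$ can only shrink as $t$ increases, and the same holds for $J(t)$. Both sets are constant on a half-line, which contradicts the integrated condition.

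The proof of Proposition \ref{suff} now applies, with $\alpha=1$ for the second claim, so that time is not rescaled. Rescaling in space replaces $g$ by $g(R\,\cdot)/R$. This leaves a homogeneous $g$ unchanged. In the strongly monotone case, it preserves the Lipschitz constant, the monotonicity constant, and the invariant subspaces. Couplings with these data form a compact set for locally uniform convergence, so all of them can be allowed in the definition of an admissible solution.
\end{proof}

\subsection{Fixed networks and other degrees of homogeneity}

Identity \eqref{linear} needs degree one. A stronger hypothesis removes this restriction.

\begin{proposition}
Let $g$ be a coupling, homogeneous of degree $\alpha>0$, that maps no hyperplane into a hyperplane. For each $\gamma\ge0$, some fixed and strongly connected network over $\{g\}$, with at least two agents, has a solution $x_i(t)=s(t)\xi_i$, where the $\xi_i\in\R^m$ are distinct, $s(0)=1$, and $\dot s=\gamma s^\alpha$.
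\end{proposition}

\begin{proof}
For $\nu\ne0$, the vectors $g(z)$ with $\nu\cdot z<0$ generate $\R^m$ as a cone. Otherwise they satisfy $\mu\cdot g(z)\le0$ for some $\mu\ne0$, and oddness gives $g(\nu^\perp)\subset\mu^\perp$. Repeat the lattice construction of Proposition \ref{spiral} in the Euclidean unit ball of $\R^m$. It gives a strongly connected network with $\sum_ja_{ij}g(\xi_j-\xi_i)=\gamma\xi_i$ for all $i$. By homogeneity, $s(t)\xi_i$ is a solution.
\end{proof}

Let $g=\nabla\|\cdot\|^r$, $r>1$, for a smooth and strictly convex norm. If $g(\nu^\perp)\subset\mu^\perp$, then $\mu\notin\nu^\perp$, and by convexity the projection onto $\nu^\perp$ along $\mu$ has norm at most one. The proposition therefore applies to the generic norms of Example \ref{bad}. For them, fixed strongly connected networks can have equilibria outside $CS$ for every $r>1$, and solutions that escape in finite time for every $r>2$.

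It is left open whether fixed networks detect every failure of triangularity when $r\ne2$. Nonsmooth couplings, such as those given by the $1$-norm and the $\infty$-norm in \cite{GS}, are not covered here, and the proofs give no explicit bound on the number of agents needed for divergence.

\end{document}
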